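\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\uo}{u^\circ}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Parametric Rates in Scale Mixture Models\\ with an Unknown Mixing Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the distribution function of $Y$ from $n$ observations of the scale mixture $X=Y\eta$, in any dimension. Belomestny, Morozova and Panov obtained the pointwise rate $1/n$ for a smooth univariate target and a known law of $\eta$ whose Mellin transform is bounded away from zero on a line. We show that one atom of $\eta$ and a negative moment of arbitrarily small order are enough. The target is otherwise arbitrary, the Mellin transform may vanish, and the error is measured in a weighted uniform norm. If the law of $\eta$ is unknown and only $m$ draws from it are available, the rate is $1/n+1/m$. This rate is locally minimax around every mixing law with an atom, and uniformly consistent estimation is impossible around every law without one. The main tool is an inequality of Berry--Esseen type in a seminorm that does not depend on the mixing law.
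\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of
\begin{equation}\label{model}
X=Y\eta ,
\end{equation}
where $Y$ and $\eta$ are independent random vectors in $(0,\infty)^d$ and the product is taken coordinatewise. Denote the distribution functions of $Y$ and $\eta$ by $F$ and $G$. The goal is to recover $F$. For $d=1$ the model includes multiplicative censoring \cite{Vardi}, and on the logarithmic scale it is the additive deconvolution model.

The Mellin--Stieltjes transform $\M[F](z)=\E[Y^{z-1}]$ turns \eqref{model} into a product. For $d=1$, Belomestny, Morozova and Panov \cite{BMP} divide the empirical transform of $X$ by $\M[G]$ and invert the quotient along a line $\Re z=\uo<1$. Their Theorems~4.1 and~4.2 bound the pointwise error, and their Proposition~5.1 concludes that the mean squared error is $O(1/n)$. For this conclusion $G$ must be known, $F$ must be absolutely continuous, both transforms must converge at $\uo$, and
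\begin{equation}\label{sep}
\inf_{v\in\R}|\M[G](\uo+\ii v)|>0 .
\end{equation}
Their derivation also uses that $F$ is Lipschitz and has an integrable transform.

Similar restrictions appear in related work. In the additive model, parametric rates for distribution functions are known for smooth targets when the characteristic function of the error has no zeros and decays slowly \cite{HL,DGJ,ST}. For errors with a point mass, density estimation has been studied under the analogue of \eqref{sep} \cite{Hesse,LW}. Zeros are treated in \cite{BG,GK}, for densities, by moving the line of integration into a zero-free strip. Non-smooth targets are considered by Kaiser \cite{Kaiser}, who finds unbiased estimators for one-sided discrete errors, and by Mynbaev, Martins-Filho and Brown \cite{MMB}. When the error law is estimated from a second sample, the closest results are \cite{DRT} in the additive model and \cite{BJS,JS} in the multiplicative one. They assume that target and error have densities, and their rates depend on smoothness.

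We remove the smoothness of $F$, condition \eqref{sep} and the knowledge of $G$ at the same time. Suppose that $G$ has an atom and that the coordinates of $Y$ and $\eta$ have a finite negative moment of some order.
\begin{enumerate}
\item If $G$ is known, there is an unbiased estimator of $F$ whose squared weighted uniform error has expectation $O(1/n)$ (Theorem~\ref{known}).
\item If $G$ is replaced by the empirical distribution of $m$ draws, the same formula attains the rate $1/n+1/m$ (Theorem~\ref{unknown}). Neither the position nor the mass of the atom has to be known.
\item Over small neighbourhoods of a given mixing law, the minimax risk is of exact order $1/n+1/m$ if that law has an atom. Otherwise it does not tend to zero (Theorem~\ref{minimax}).
\end{enumerate}
Condition \eqref{sep} forces an atom, so the first result contains the rate of \cite[Proposition~5.1]{BMP}; see Section~\ref{zeros}.

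There are two difficulties besides the zeros. First, Wiener's lemma is not available: even under \eqref{sep}, $1/\M[G]$ need not be the transform of a finite measure \cite{WP}. Second, the inverse built from the empirical mixing law depends on the data in a nonlinear way. We deal with both by showing that all the inverses we use are mixtures of one fixed sequence of Vapnik--Chervonenkis (VC) classes.

Several ingredients are borrowed. Averaging over circles to avoid zeros is H\"ormander's device for constructing fundamental solutions \cite[Section~7.3]{Hormander}. Writing a smooth function of a transform as an integral of exponentials is classical symbolic calculus. Representing $e^{\ii\tau A}$ as the mean of a random product of about $\tau^2$ factors is an idea from randomised Hamiltonian simulation \cite{WBC,GD}. The bound on integer weights of threshold functions goes back to \cite{MTT}, and the use of Warren's theorem to bound VC dimensions follows \cite{GJ}.

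Section~\ref{proc} defines the estimators, and Section~\ref{BE} states the inequality of Berry--Esseen type. Upper bounds are given in Section~\ref{main} and minimax rates in Section~\ref{rates}. Section~\ref{zeros} compares the assumptions with \eqref{sep}. The proofs are in Appendix~\ref{proofs}.

\section{Estimation procedure}\label{proc}

Logarithms and inequalities between vectors are understood coordinatewise. We write $x^z=\prod_jx_j^{z_j}$ and $\ip{z}{y}=\sum_jz_jy_j$, without conjugation. The Euclidean, $\ell^1$ and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. Let $P$, $\mu$ and $Q=P*\mu$ be the laws of $\log Y$, $\log\eta$ and $\log X$.

Fix $\uo\in(-\infty,1]^d$ and $\delta>0$, and put
\[
b=1-\uo,\qquad w(y)=\exp\bigl(-\ip{b}{y}+\delta|y|_1\bigr).
\]
Note that $w(y+s)\le w(y)w(s)$. Our moment assumption is
\begin{equation}\label{mom}
L_F:=\int w^2\,dP<\infty,\qquad L_G:=\int w^2\,d\mu<\infty .
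\end{equation}
As in \cite{BMP}, the distance between two functions is
\[
\rho(F_1,F_2)=\sup_{x\in(0,\infty)^d}x^{\uo-1}|F_1(x)-F_2(x)| .
\]

\begin{rem}\label{remmom}
If $\E[Y_j^{-a}+\eta_j^{-a}]<\infty$ for all coordinates $j$ and some $a>0$, then \eqref{mom} holds with $b_j=\delta=a/(4d)$. If the moments of order $+a$ are finite too, it holds with $b=0$ and $\delta=a/(2d)$. In that case $\rho$ is the Kolmogorov distance.
\end{rem}

Call a finite signed measure $\xi$ on $\R^d$ \emph{admissible} if $\int w\,d|\xi|<\infty$, and set
\[
\widehat\xi(\zeta)=\int e^{\ip{\zeta-b}{y}}\,\xi(dy),\qquad |\Re\zeta|_\infty\le\delta .
\]
This function is continuous, is holomorphic in the interior, and is bounded by $\int w\,d|\xi|$. In particular, $\widehat P(\zeta)=\M[F](\uo+\zeta)$, $\widehat\mu(\zeta)=\M[G](\uo+\zeta)$ and $\widehat Q=\widehat P\,\widehat\mu$.

The constants below depend on the atom through a single integer. The \emph{level} $k(G)$ is the smallest integer $k\ge1$ such that, for some $s_0\in\R^d$,
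\begin{equation}\label{level}
\int w\,d\mu\le k,\qquad
I_k(\mu,s_0):=\int e^{-\ip{b}{s}}\Bigl(2\,\I\{s=s_0\}-e^{-k|s-s_0|^2}\Bigr)\mu(ds)\ge\frac1k .
\end{equation}
As $k\to\infty$, $I_k(\mu,s_0)$ increases to $e^{-\ip{b}{s_0}}\mu(\{s_0\})$. Hence, for admissible $\mu$, the level is finite exactly when $G$ has an atom, and \eqref{level} then holds for all $k\ge k(G)$.

The first lemma gives finitely many small circles such that, at each frequency, at least one of them stays away from the zeros of $\M[G]$.

\begin{lem}\label{circles}
For each integer $k\ge1$ there are a number $c>0$, vectors $\omega_1,\dots,\omega_J,\zeta_1,\dots,\zeta_M\in\C^d$ of maximum norm at most $\delta/2$, and smooth functions $\phi_1,\dots,\phi_J:\C^M\to[0,1]$, all depending only on $(d,\delta,k)$, with the following property. Put
\[
\Gamma_q=\{e^{\ii\theta}\omega_q:\theta\in\R\},\qquad
p_q(v)=\phi_q\bigl(\widehat\mu(\ii v+\zeta_1),\dots,\widehat\mu(\ii v+\zeta_M)\bigr).
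\]
If $k(G)\le k$, then $\sum_qp_q(v)=1$ for all $v\in\R^d$, and $|\widehat\mu(\ii v+\zeta)|\ge c$ whenever $\zeta\in\Gamma_q$ and $p_q(v)\neq0$.
\end{lem}
\begin{proof}
See Appendix~\ref{pfcircles}.
\end{proof}

Fix these objects once for every $k$, and let $\Lambda_q$ be the uniform distribution on $\Gamma_q$. Given $G$, use the objects for $k=k(G)$. We replace the quotient $\widehat\xi/\widehat\mu$ by its average over the good circles,
\begin{equation}\label{S}
S_G[\xi](v)=\sum_{q=1}^Jp_q(v)\int\frac{\widehat\xi(\ii v+\zeta)}{\widehat\mu(\ii v+\zeta)}\,\Lambda_q(d\zeta),
\end{equation}
where terms with $p_q(v)=0$ are omitted. We then invert the Mellin transform:
\begin{equation}\label{R}
R_G[\xi](x)=\lim_{T\to\infty}\Re\frac1{(2\pi)^d}\int_{\R^d}x^{b-\ii v}\,S_G[\xi](v)\,K_T(v)\,dv,
\end{equation}
with
\[
K_T(v)=\prod_{j=1}^d\frac{T}{(T+\ii v_j)(b_j+T^{-1}-\ii v_j)} .
\]

\begin{lem}\label{inv}
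Let $k(G)<\infty$. The limit \eqref{R} exists for every admissible $\xi$ and every $x$, and is continuous from above in $x$. It has the form $\int h_x\,d\xi$, where $h_x$ does not depend on $\xi$ and $\sup|h_x|/w<\infty$. For every admissible probability measure $P$,
\[
R_G[P*\mu]=F .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{pfBE}.
\end{proof}

Let $Q_n$ be the empirical measure of $\log X_1,\dots,\log X_n$. If $G$ is unknown, let $\eta_1,\dots,\eta_m$ be an i.i.d.\ sample from $G$. Denote its empirical distribution function by $G_m$ and the empirical measure of its logarithms by $\mu_m$. The level of $G_m$ is always finite. The estimators for known and for unknown $G$ are
\begin{equation}\label{est}
\widehat F=R_G[Q_n],\qquad \widetilde F=R_{G_m}[Q_n].
\end{equation}
Neither involves a bandwidth or a cut-off. The only inputs besides the data (and $G$, in the first case) are $\uo$ and $\delta$.

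\section{An inequality of Berry--Esseen type}\label{BE}

For $\beta\in[0,\infty)^d$ put $f_\beta(y)=e^{\ip{\beta}{y}}\I\{y\le0\}$. Then
\begin{equation}\label{Ff}
x^{-b}F(x)=\int e^{-\ip{b}{y}}f_b(y-\log x)\,P(dy).
\end{equation}
For $N\ge0$, $\nu\in\{-1,0,1\}^N$ and $s=(s_1,\dots,s_N)\in(\R^d)^N$, write $\nu\cdot s=\sum_l\nu_ls_l$. The following sum has $3^N$ terms, but its size is polynomial in $N$, uniformly in the shifts.

\begin{lem}\label{threshold}
For all complex numbers $c_\nu$, $\nu\in\{-1,0,1\}^N$, and all $\beta$, $s$ and $y$,
\[
\Bigl|\sum_\nu c_\nu f_\beta(y+\nu\cdot s)\Bigr|\le(N+2)^{2d}\sup_{\theta\in\R^N}\Bigl|\sum_\nu c_\nu e^{\ii\ip{\nu}{\theta}}\Bigr| .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{pfthreshold}.
\end{proof}

For $a\in\C^N$ define coefficients $c_\nu(a)$ and functions $f_{a,s}$ by
\[
\Pi_a(\theta):=\prod_{l=1}^N\frac{1+\ii\Re(a_le^{\ii\theta_l})}{\sqrt{1+|a_l|^2}}=\sum_\nu c_\nu(a)e^{\ii\ip{\nu}{\theta}},
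\qquad
f_{a,s}(y)=\sum_\nu c_\nu(a)f_b(y+\nu\cdot s).
\]
Since $|\Pi_a|\le1$, Lemma~\ref{threshold} gives $|f_{a,s}|\le(N+2)^{2d}$. Let $\Lambda$ be the uniform distribution on the torus $\{\zeta\in\C^d:|\zeta_1|=\dots=|\zeta_d|=\delta\}$. For admissible $\xi$ put
\begin{align}
\|\xi\|_{N,\zeta}&=\sup_{a\in\C^N,\ s\in(\R^d)^N,\ t\in\R^d}\Bigl|\int e^{\ip{\zeta-b}{z}}f_{a,s}(z-t)\,\xi(dz)\Bigr|,\notag\\
\|\xi\|&=\sum_{N\ge0}(N+2)^{-2d-3}\int\|\xi\|_{N,\zeta}\,\Lambda(d\zeta).\label{norm}
\end{align}
This seminorm does not involve $G$.

\begin{lem}\label{berry}
There are constants $C_1\le C_2\le\cdots$, depending only on $d$ and $\delta$, such that for $k(G)\le k$ and every admissible $\xi$,
\[
\sup_xx^{-b}|R_G[\xi](x)|\le C_k\|\xi\| .
\]
In particular, if $F_1,F_2$ correspond to admissible laws $P_1,P_2$, then
\[
\rho(F_1,F_2)\le C_k\,\|P_1*\mu-P_2*\mu\| .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{pfBE}.
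\end{proof}

The seminorm is nevertheless weak enough for empirical measures to converge in it at the parametric rate.

\begin{lem}\label{emp}
(i) If $P$ is an admissible probability measure and $\xi$ is admissible, then $\|P*\xi\|\le\|\xi\|\int w\,dP$.

(ii) If $H_n$ is the empirical measure of $n$ independent draws from a law $H$ on $\R^d$ with $\int w^2dH<\infty$, then
\[
\E\|H_n-H\|^2\le\frac{A}{n}\int w^2\,dH,
\]
where $A$ depends only on $d$.
\end{lem}
\begin{proof}
See Appendix~\ref{pfemp}.
\end{proof}

\section{Main results}\label{main}

\begin{thm}\label{known}
Assume \eqref{mom}. Let $G$ have an atom, and let $k\ge k(G)$ be an integer. Then $\E\widehat F(x)=F(x)$ for all $x$, and for all $n\ge1$,
\[
\E\bigl[\rho(\widehat F,F)^2\bigr]\le\frac{A\,C_k^2\,L_FL_G}{n}.
\]
\end{thm}

The left-hand side dominates the pointwise risk $x^{2(\uo-1)}\E|\widehat F(x)-F(x)|^2$ studied in \cite{BMP}. The rate persists when $G$ is unknown.

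\begin{thm}\label{unknown}
Under the same assumptions, for all $n,m\ge1$ the event $\Omega_m=\{k(G_m)\le2k\}$ has probability at least $1-5k^2L_G/m$, and
\[
\E\bigl[\rho(\widetilde F,F)^2\,\I_{\Omega_m}\bigr]\le2A\,C_{2k}^2\,L_FL_G\Bigl(\frac1n+\frac1m\Bigr).
\]
Consequently, for a constant $C$ depending only on $(d,\delta,k)$,
\begin{equation}\label{trunc}
\E\bigl[1\wedge\rho(\widetilde F,F)^2\bigr]\le C\,L_G(1+L_F)\Bigl(\frac1n+\frac1m\Bigr).
\end{equation}
\end{thm}
\begin{proof}[Proof of Theorems \ref{known} and \ref{unknown}]
See Appendix~\ref{pfmain}.
\end{proof}

\begin{rem}
The target $F$ may have atoms, a singular component and unbounded support, and $G$ may have any continuous component. The two samples need not be independent of each other. If $b=0$ and $\widetilde F$ is clipped to $[0,1]$, then \eqref{trunc} bounds the mean squared Kolmogorov distance without truncation. The constants $C_k$ come from a compactness argument, and we make no claim about their size.
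\end{rem}

\section{Convergence rates}\label{rates}

A sample from $G$ locates $G$ up to a small error in the Kolmogorov distance. It is therefore natural to study the minimax risk over neighbourhoods in that distance. Fix a mixing distribution $G_0$ with $L_{G_0}<\infty$ and a number $L>\max(1,L_{G_0})$. For $\eps>0$ let
\[
\Theta_\eps=\Bigl\{(F,G):\ L_F\le L,\ L_G\le L,\ \sup_x|G(x)-G_0(x)|\le\eps\Bigr\},
\]
\[
r_{n,m}(\eps)=\inf_{F^*}\ \sup_{(F,G)\in\Theta_\eps}\E\bigl[1\wedge\rho(F^*,F)^2\bigr].
\]
The infimum is over all estimators based on independent samples $X_1,\dots,X_n$ and $\eta_1,\dots,\eta_m$.

\begin{thm}\label{minimax}
(i) If $G_0$ has an atom, then for every sufficiently small $\eps>0$ there are $0<c'<C'<\infty$ such that
\[
c'\Bigl(\frac1n+\frac1m\Bigr)\le r_{n,m}(\eps)\le C'\Bigl(\frac1n+\frac1m\Bigr)\qquad\text{for all }n,m\ge1 .
\]
The upper bound is attained by $\widetilde F$, which does not use $G_0$, $\eps$ or $L$.

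(ii) If $G_0$ has no atom, then $r_{n,m}(\eps)\ge2^{-2d-1}$ for all $\eps>0$ and all $n,m\ge1$.

Both lower bounds already hold for estimating the single value $F(1,\dots,1)$.
\end{thm}
\begin{proof}
See Appendix~\ref{pfminimax}.
\end{proof}

\begin{rem}
Part (ii) concerns neighbourhoods of $G_0$. It does not decide which rates are possible for one exactly known singular continuous mixing law.
\end{rem}

\section{Zeros of the Mellin transform}\label{zeros}

Let $d=1$. By Wiener's theorem on atoms,
\[
\lim_{T\to\infty}\frac1{2T}\int_{-T}^T|\M[G](u+\ii v)|^2\,dv=\sum_{x>0}x^{2(u-1)}\,\PP\{\eta=x\}^2
\]
whenever $\M[G](u)<\infty$. Thus \eqref{sep} implies that $G$ has an atom. Convergence of both transforms at a point smaller than $1$ gives the negative moment in Remark~\ref{remmom}. At a fixed $x$, changing $\uo$ multiplies the risk by a constant. Hence Theorem~\ref{known} gives the pointwise rate $1/n$ in every case covered by \cite[Proposition~5.1]{BMP}. The following examples show that it covers more.

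\begin{enumerate}
\item Let $\eta=1$ with probability $p>0$, however small, and otherwise let $\eta$ follow any law with a finite negative moment. This is a model in which an unidentified fraction of the observations is uncensored. Theorems~\ref{known} and~\ref{unknown} apply regardless of the zeros of $\M[G]$.

\item Let $(\sigma_j)_{j\in\mathbb Z}$ be an increasing sequence in $(1,2)$ with rationally independent logarithms, and let $\PP\{\eta=\sigma_j\}=2^{-|j|}/3$. For every real $u$, none of the numbers $2^{-|j|}\sigma_j^{u-1}$ exceeds the sum of the others: compare with the indices above $j$ if $u\ge1$, and with those below $j$ if $u<1$. Suitable phases therefore make the modulus of their sum arbitrarily small. By Kronecker's theorem, $\inf_v|\M[G](u+\ii v)|=0$ for \emph{every} $u$. So \eqref{sep} fails on all lines, although $\eta$ is discrete and bounded away from $0$ and $\infty$. Our theorems apply.
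\end{enumerate}

\appendix
\section{Proofs}\label{proofs}

\subsection{Proof of Lemma~\ref{circles}}\label{pfcircles}

Let $V$ be a centred Gaussian vector in $\R^d$ with covariance $2k$ times the identity. Let $\mathcal K$ be the set of holomorphic functions $g$ on the tube $\{|\Re\zeta|_\infty<\delta\}$ with $|g|\le k$ and $\E|g(\ii V)|\ge1/k$. By Montel's theorem and dominated convergence, $\mathcal K$ is compact under locally uniform convergence. It does not contain the zero function.

If $k(G)\le k$, then $\widehat\mu(\ii v+\cdot)\in\mathcal K$ for every $v$. Indeed, $|\widehat\mu|\le k$, and
\begin{align*}
\E|\widehat\mu(\ii v+\ii V)|
&\ge\Bigl|\E\bigl[\widehat\mu(\ii v+\ii V)e^{-\ii\ip{v+V}{s_0}}\bigr]\Bigr|\\
&=\Bigl|\int e^{-\ip{b}{s}+\ii\ip{v}{s-s_0}-k|s-s_0|^2}\mu(ds)\Bigr|\ge I_k(\mu,s_0)\ge\frac1k .
\end{align*}
The second inequality follows by separating the contribution of $s_0$ from the rest.

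Given $g\in\mathcal K$, choose $\zeta'$ with $|\zeta'|_\infty<\delta/2$ and $g(\zeta')\ne0$. The function $\lambda\mapsto g(\lambda\zeta')$ is holomorphic for $|\lambda|<2$ and is not identically zero. It has finitely many zeros in the closed unit disc. Hence $g$ has no zero on the circle $\{e^{\ii\theta}r\zeta'\}$ for some $r\in(0,1)$. A strict positive lower bound for $|g|$ on this circle persists in a neighbourhood of $g$. By compactness there are circles $\Gamma_1,\dots,\Gamma_J$ and $c>0$ such that every $g\in\mathcal K$ satisfies $\min_{\Gamma_q}|g|>3c$ for some $q$.

By equicontinuity there are finite sets $\mathcal N_q\subset\Gamma_q$ such that each $\zeta\in\Gamma_q$ has a point $\zeta''\in\mathcal N_q$ with $|g(\zeta)-g(\zeta'')|\le c$ for all $g\in\mathcal K$. Let $\zeta_1,\dots,\zeta_M$ list $\bigcup_q\mathcal N_q$. Take a smooth $\varphi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,2c]$ and to $1$ on $[3c,\infty)$. For $y\in\C^M$ put
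\[
\chi_q(y)=\prod_{r:\ \zeta_r\in\mathcal N_q}\varphi(|y_r|),\qquad \phi_q=\chi_q\prod_{q'<q}(1-\chi_{q'}).
\]
Evaluate these functions at $y=(g(\zeta_1),\dots,g(\zeta_M))$ with $g\in\mathcal K$. Some $\chi_q$ equals $1$, so $\sum_q\phi_q=1-\prod_q(1-\chi_q)=1$. If $\phi_q\ne0$, then $|g|>2c$ on $\mathcal N_q$, and so $|g|>c$ on $\Gamma_q$. \qed

\subsection{Proof of Lemma~\ref{threshold}}\label{pfthreshold}

Say that a function $g$ on $\{-1,0,1\}^N$ has \emph{cost} at most $B$ if $g(\nu)=\int e^{\ii\ip{\nu}{\theta}}\kappa(d\theta)$ for a complex measure $\kappa$ on $\R^N$ of total variation at most $B$. In that case
\[
\Bigl|\sum_\nu c_\nu g(\nu)\Bigr|\le B\sup_\theta\Bigl|\sum_\nu c_\nu e^{\ii\ip{\nu}{\theta}}\Bigr| .
\]
Costs multiply under pointwise products, since the measures can be convolved.

The function $\nu\mapsto f_\beta(y+\nu\cdot s)$ is a product of $d$ functions of the form $e^{-\beta_j|\ell(\nu)|}\,\I\{\ell(\nu)\le0\}$, with $\ell$ real and affine. The first factor equals $\E e^{\ii\beta_jW\ell(\nu)}$ for a standard Cauchy variable $W$, so its cost is at most $1$. It remains to show that the indicator has cost at most $(N+2)^2$.

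Let $\mathcal S=\{\nu:\ell(\nu)\le0\}$. Consider the polyhedron of all $(e_0,e)\in\R\times\R^N$ with
\[
e_0+\ip{e}{\nu}\le0\quad(\nu\in\mathcal S),\qquad e_0+\ip{e}{\nu}\ge1\quad(\nu\in\{-1,0,1\}^N\setminus\mathcal S).
\]
It contains the coefficients of a large multiple of $\ell$. It contains no line, because the vectors $(1,\nu)$ span $\R^{N+1}$. Hence it has a vertex. By Cramer's rule, the coordinates of the vertex are ratios, with a common denominator, of determinants of order $N+1$ with entries in $\{-1,0,1\}$. Multiplying by the modulus of the denominator gives an integer point of the polyhedron with coordinates of modulus at most $(N+1)!$.

For this point and $D=(N+2)!$ we have $|e_0+\ip{e}{\nu}|<D$ for all $\nu$. Therefore
\[
\I\{\nu\in\mathcal S\}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\ii\theta(e_0+\ip{e}{\nu})}\sum_{r=0}^{D-1}e^{\ii r\theta}\,d\theta .
\]
The sum has modulus at most $\min(D,\pi/|\theta|)$. So the cost is at most $1+\log D\le(N+2)^2$. \qed

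\subsection{Proof of Lemmas~\ref{inv} and~\ref{berry}}\label{pfBE}

Let $k=k(G)$. It suffices to find a constant for each exact level, since we can then take running maxima.

\textbf{1. The multiplier is a mixture of the polynomials $\Pi_a$.} Fix $q$ and $\zeta_0\in\Gamma_q$. Take a smooth $\psi:\C\to\C$ with $\psi(y)=1/y$ for $|y|\ge c$. Multiply $\psi(y_0)\phi_q(y_1,\dots,y_M)$ by a smooth compactly supported function equal to $1$ on $\{|y|_\infty\le k\}$, and call the result $\Phi_q$. By Lemma~\ref{circles},
\[
\frac{p_q(v)}{\widehat\mu(\ii v+\zeta_0)}=\Phi_q\bigl(\widehat\mu(\ii v+\zeta_0),\dots,\widehat\mu(\ii v+\zeta_M)\bigr),
\]
where the left-hand side is $0$ if $p_q(v)=0$. Fourier inversion on $\C^{M+1}\cong\R^{2M+2}$ gives
\[
\Phi_q(y)=\int_{\C^{M+1}}\Psi_q(\tau)\,e^{\ii\Re\ip{\tau}{y}}\,d\tau ,
\]
with a Schwartz function $\Psi_q$ that depends only on $(d,\delta,k,q)$.

Let $\bar w=\int w\,d\mu\le k$. Fix $\tau$ and set $\lambda=1+k^2|\tau|_1^2$. Let $s_1,s_2,\dots$ be i.i.d.\ with law $w\mu/\bar w$, and let $N$ be an independent Poisson variable with mean $\lambda$. Put
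\[
a_l=\frac{\bar w}{\lambda\,w(s_l)}\sum_{r=0}^M\tau_r\,e^{\ip{\zeta_r-b}{s_l}} .
\]
Then $|a_l|^2\le k^2|\tau|_1^2/\lambda^2\le1/\lambda$, and
\[
\E\bigl[a_le^{\ii\ip{v}{s_l}}\bigr]=\frac1\lambda\sum_{r=0}^M\tau_r\,\widehat\mu(\ii v+\zeta_r).
\]
The identity $\E[(1+y/\lambda)^N]=e^y$ now yields
\begin{equation}\label{poisson}
\exp\Bigl(\ii\Re\sum_{r=0}^M\tau_r\widehat\mu(\ii v+\zeta_r)\Bigr)
=\E\prod_{l=1}^N\Bigl(1+\ii\Re\bigl(a_le^{\ii\ip{v}{s_l}}\bigr)\Bigr).
\end{equation}
The product equals $B\,\Pi_a(\ip{v}{s_1},\dots,\ip{v}{s_N})$, where
\[
B=\prod_{l\le N}(1+|a_l|^2)^{1/2}\le(1+1/\lambda)^{N/2}.
\]
Thus $\E B^2\le e$. By the Cauchy--Schwarz inequality, $\E[B(N+2)^{2d+3}]\le C(d)\lambda^{2d+3}$.

Integrate \eqref{poisson} against $\Psi_q(\tau)\,d\tau$, and let $\pi_{q,\zeta_0}$ be the image of the resulting measure, weighted by $B$, under the map to $(N,a,s)$. This complex measure depends measurably on $\zeta_0$. Since $\Psi_q$ decays rapidly,
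\begin{equation}\label{mix}
\begin{gathered}
\frac{p_q(v)}{\widehat\mu(\ii v+\zeta_0)}=\int\sum_\nu c_\nu(a)\,e^{\ii\ip{v}{\nu\cdot s}}\,d\pi_{q,\zeta_0},\\
\int(N+2)^{2d+3}\,d|\pi_{q,\zeta_0}|\le C(d,\delta,k).
\end{gathered}
\end{equation}

\textbf{2. Passage to the limit.} Define
\[
f^T(y)=\int_{[0,\infty)^d}f_{b+1/T}(y-r/T)\,e^{-|r|_1}\,dr .
\]
This function is continuous and integrable, and $\int f^T(y)e^{-\ii\ip{v}{y}}dy=K_T(v)$ is integrable. So
\[
f^T(y)=(2\pi)^{-d}\int e^{\ii\ip{v}{y}}K_T(v)\,dv\qquad\text{for every }y.
\]
Moreover, $0\le f^T\le1$. Because the shifts $r/T$ are nonnegative, $f^T(y)\to f_b(y)$ for \emph{every} $y$, including the boundary points of the orthant.

Put $t=\log x$. By \eqref{S}, \eqref{mix} and Fubini's theorem, the expression under the limit in \eqref{R}, multiplied by $x^{-b}$, is
\[
\Re\sum_q\int\Lambda_q(d\zeta)\int d\pi_{q,\zeta}\int e^{\ip{\zeta-b}{z}}\sum_\nu c_\nu(a)f^T(z-t+\nu\cdot s)\,\xi(dz).
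\]
The exponential is bounded by $w(z)$. The function $f^T$ is an average of translates of $f_{b+1/T}$, so Lemma~\ref{threshold} bounds the sum over $\nu$ by $(N+2)^{2d}$. Dominated convergence shows that the limit exists and that
\begin{equation}\label{rep}
x^{-b}R_G[\xi](x)=\Re\sum_q\int\Lambda_q(d\zeta)\int d\pi_{q,\zeta}\int e^{\ip{\zeta-b}{z}}f_{a,s}(z-t)\,\xi(dz).
\end{equation}
Interchanging the integrals gives the kernel $h_x$. Continuity from above in $x$ follows by dominated convergence.

\textbf{3. Inversion.} Let $\xi=P*\mu$. The quotient in \eqref{S} is then $\widehat P(\ii v+\zeta)$. The function $\lambda\mapsto\widehat P(\ii v+\lambda\omega_q)$ is holomorphic for $|\lambda|<2$, so the mean of the quotient over $\Gamma_q$ is $\widehat P(\ii v)$. Hence $S_G[P*\mu](v)=\widehat P(\ii v)$. By \eqref{Ff},
\[
x^{-b}R_G[P*\mu](x)=\lim_{T\to\infty}\int e^{-\ip{b}{y}}f^T(y-t)\,P(dy)=x^{-b}F(x).
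\]
This completes the proof of Lemma~\ref{inv}.

\textbf{4. The inequality.} For fixed $(a,s,t)$, the innermost integral in \eqref{rep} is a function of $\zeta$ that is holomorphic in the polydisc $|\zeta|_\infty<\delta$ and continuous on its closure. By Cauchy's formula, its modulus for $|\zeta|_\infty\le\delta/2$ is at most
\[
2^d\int\|\xi\|_{N,\zeta'}\,\Lambda(d\zeta')\le2^d(N+2)^{2d+3}\|\xi\| .
\]
Insert this into \eqref{rep} and use \eqref{mix}. This proves the first claim of Lemma~\ref{berry}. The second follows from Step~3 and linearity. \qed

\subsection{Proof of Lemma~\ref{emp}}\label{pfemp}

(i) We have
\[
\int e^{\ip{\zeta-b}{z}}f_{a,s}(z-t)\,(P*\xi)(dz)
=\int e^{\ip{\zeta-b}{y}}\Bigl[\int e^{\ip{\zeta-b}{z}}f_{a,s}\bigl(z-(t-y)\bigr)\,\xi(dz)\Bigr]P(dy).
\]
For $\zeta$ on the torus, the modulus of the right-hand side is at most $\|\xi\|_{N,\zeta}\int w\,dP$.

(ii) Fix $N$ and $\zeta$ on the torus. The functions $z\mapsto e^{\ip{\zeta-b}{z}}f_{a,s}(z-t)$ have the envelope $(N+2)^{2d}w$. Each is a pointwise limit of such functions with rational parameters: approximate $t$ from above, and let the error in $s$ vanish faster than the error in each coordinate of $t$. So all suprema below are measurable, jointly in the sample and $\zeta$.

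We claim that the real parts of these functions form a VC-subgraph class of index at most $C(d)(N+1)^2$, and likewise the imaginary parts. Expanding $c_\nu(a)$ and $f_b$ shows that both have the form
\begin{equation}\label{form}
z\mapsto\Re\Bigl[e^{\ip{\zeta}{z}}\,\gamma\sum_\nu\prod_{l=1}^N\gamma_{l,\nu_l}\;\I\{z+\nu\cdot s\le t\}\Bigr],
\end{equation}
where $\gamma_{l,0}=1$, $\gamma_{l,1}=\ii a_le^{\ip{b}{s_l}}/2$, $\gamma_{l,-1}=\ii\bar a_le^{-\ip{b}{s_l}}/2$, and $\gamma\in\C$ does not depend on $z$. Enlarge the class by treating $\gamma$ and $\gamma_{l,\pm1}$ as free complex parameters.

We use Warren's theorem \cite{Warren} in the form given in \cite{GJ}: $K\ge r$ real polynomials of degree at most $D$ in $r$ variables take at most $(8eDK/r)^r$ sign vectors in $\{-,0,+\}^K$. In particular, the number of sign vectors is at most $(8eDK)^r$ for every $K\ge1$.

Suppose that the subgraphs of \eqref{form} shatter $K$ points $(z_i,y_i)\in\R^d\times\R$. The indicators in \eqref{form} at $z_1,\dots,z_K$ are determined by the signs of $dK3^N$ affine functions of $(s,t)\in\R^{d(N+1)}$. Once these signs are fixed, the differences between the values of \eqref{form} at $z_i$ and the numbers $y_i$ are $K$ polynomials of degree at most $N+1$ in $4N+2$ real variables. Hence
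\[
2^K\le\bigl(8e\,dK3^N\bigr)^{d(N+1)}\bigl(8e(N+1)K\bigr)^{4N+2}.
\]
Taking logarithms gives $K\le C(d)(N+1)(N+1+\log K)$. Since $\log K\le2\sqrt K$, this proves the claim.

For a pointwise measurable VC-subgraph class of index $K$ with envelope $W$, Theorems~2.6.7 and~2.14.1 of \cite{vdVW} give
\[
\E\sup_g\Bigl|\int g\,d(H_n-H)\Bigr|^2\le\frac{CK}{n}\int W^2\,dH
\]
with an absolute constant $C$. Therefore
\[
\bigl(\E\|H_n-H\|_{N,\zeta}^2\bigr)^{1/2}\le C(d)\,(N+2)^{2d+1}\Bigl(\frac1n\int w^2\,dH\Bigr)^{1/2}.
\]
Apply Minkowski's inequality in \eqref{norm} and use $\sum_N(N+2)^{-2}<\infty$. \qed

\subsection{Proof of Theorems~\ref{known} and~\ref{unknown}}\label{pfmain}

Submultiplicativity of $w$ gives $\int w^2dQ\le L_FL_G$. By Lemma~\ref{inv},
\[
\E\widehat F(x)=\int h_x\,dQ=F(x),\qquad \widehat F-F=R_G[Q_n-Q].
\]
Lemmas~\ref{berry} and~\ref{emp}(ii) now prove Theorem~\ref{known}.

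For Theorem~\ref{unknown}, apply Lemma~\ref{inv} with the mixing distribution $G_m$. For every realisation of the sample it gives $R_{G_m}[P*\mu_m]=F$. Hence
\[
\widetilde F-F=R_{G_m}\bigl[(Q_n-Q)+P*(\mu-\mu_m)\bigr].
\]
On $\Omega_m$, Lemmas~\ref{berry} and~\ref{emp}(i) yield
\[
\rho(\widetilde F,F)\le C_{2k}\Bigl(\|Q_n-Q\|+L_F^{1/2}\,\|\mu_m-\mu\|\Bigr).
\]
The seminorm does not depend on the data, so Lemma~\ref{emp}(ii) applies to both terms. This gives the bound on $\E[\rho(\widetilde F,F)^2\,\I_{\Omega_m}]$.

Let $s_0$ satisfy \eqref{level} for $\mu$ and $k$. Since $I_{2k}\ge I_k$, the event $\Omega_m$ occurs whenever
\[
\Bigl|\int w\,d(\mu_m-\mu)\Bigr|\le k\qquad\text{and}\qquad|I_k(\mu_m,s_0)-I_k(\mu,s_0)|\le\frac1{2k}.
\]
Both integrands have modulus at most $w$. By Chebyshev's inequality,
\[
\PP(\Omega_m^c)\le(k^{-2}+4k^2)\frac{L_G}{m}\le\frac{5k^2L_G}{m}.
\]
Adding the two bounds gives \eqref{trunc}. \qed

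\subsection{Proof of Theorem~\ref{minimax}}\label{pfminimax}

Let $\mu_0$ correspond to $G_0$ on the logarithmic scale.

\textbf{1. Upper bound in (i).} By \eqref{trunc}, it suffices to bound $k(G)$ uniformly over $\Theta_\eps$. Let $p=\mu_0(\{s_0\})>0$. Choose a closed cube $\mathcal B$ with centre $s_0$ and half-side $r>0$ such that $\mu_0(\mathcal B\setminus\{s_0\})\le p/16$ and $e^{-\ip{b}{s-s_0}}\le2$ on $\mathcal B$.

For $(F,G)\in\Theta_\eps$, the measures $\mu$ and $\mu_0$ differ by at most $2^d\eps$ on every box with sides parallel to the axes, including a single point. If $2^{d+1}\eps\le p/16$, then $\mu(\{s_0\})\ge31p/32$ and $\mu(\mathcal B\setminus\{s_0\})\le p/8$. Also $\int w\,d\mu\le\sqrt L$. Hence
\[
I_k(\mu,s_0)\ge\frac p2\,e^{-\ip{b}{s_0}}-e^{-kr^2}\sqrt L .
\]
So \eqref{level} holds with one $k$ for all such $G$.

\textbf{2. Lower bound in (i).} We use the standard two-point bound. Suppose that two elements of $\Theta_\eps$ have values of $F(1,\dots,1)$ differing by $\Delta\le1$, and that the laws of the data are at total variation distance at most $\alpha$. Then
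\begin{equation}\label{two}
r_{n,m}(\eps)\ge\Delta^2(1-\alpha)/8 .
\end{equation}

Let $\eps\le1/2$. Write $\mathrm D_y$ for the unit mass at $y$. Put $B_\gamma=(1-\gamma)\mathrm D_0+\gamma\mathrm D_y$, where $y$ has positive coordinates and is so small that $\max(1,w(y)^2)\max(1,L_{G_0})\le L$.

For $l\in\{n,m\}$ take $\gamma=\eps/2$ and $\gamma'=\gamma(1+l^{-1/2})\le\eps$. Then $l\,\chi^2(B_{\gamma'},B_\gamma)=\gamma/(1-\gamma)\le1/3$. The $l$-fold products of $B_\gamma$ and $B_{\gamma'}$ are therefore at total variation distance at most $1/2$. Convolving each factor with a fixed law cannot increase this distance. Compare the following pairs $(P,\mu)$:
\begin{align*}
(B_\gamma,\ \mu_0)\quad&\text{and}\quad(B_{\gamma'},\ \mu_0),&&\text{with }l=n;\\
(B_\gamma,\ \mu_0*B_{\gamma'})\quad&\text{and}\quad(B_{\gamma'},\ \mu_0*B_\gamma),&&\text{with }l=m.
\end{align*}
All four belong to $\Theta_\eps$. In the first comparison the two laws of $\eta$ coincide, and in the second the two laws of $X$ coincide. In both, $\alpha\le1/2$ and $\Delta=\gamma/\sqrt l$. So \eqref{two} gives $r_{n,m}(\eps)\ge\gamma^2/(16\min(n,m))$.

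\textbf{3. Proof of (ii).} Let $A_j$ be the countable set of atoms of the $j$th marginal of $\mu_0$. Since $\mu_0$ has no atom, $\mu_0(A_1\times\dots\times A_d)=0$. Hence $\mu_0=\sum_{j=1}^d\mu^{(j)}$, where $\mu^{(j)}$ is the restriction of $\mu_0$ to the points whose first coordinate outside the corresponding set $A_i$ is the $j$th. The $j$th marginal of $\mu^{(j)}$ has no atoms.

Let $\mathbf e_j$ be the $j$th unit vector and $U_{j,h}$ the uniform law on the segment $[0,h\mathbf e_j]$. Put
\[
\mu=\sum_{j=1}^d\mu^{(j)}*U_{j,h}.
\]
The Kolmogorov distance from $\mu$ to $\mu_0$ is at most $\sum_j\sup_{t\in\R}\mu^{(j)}\{y:t<y_j\le t+h\}$, which tends to $0$ with $h$. Fix $h$ so small that this distance is at most $\eps$ and $\int w^2d\mu\le L$.

Let $P_+$ and $P_-$ be the uniform laws on the vertices of $\{0,r\}^d$ with an even and an odd number of nonzero coordinates, respectively. For small $r$, both $(P_+,\mu)$ and $(P_-,\mu)$ belong to $\Theta_\eps$. Their values of $F(1,\dots,1)$ are $2^{1-d}$ and $0$. Moreover,
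\[
P_+-P_-=2^{1-d}\,(\mathrm D_0-\mathrm D_{r\mathbf e_1})*\dots*(\mathrm D_0-\mathrm D_{r\mathbf e_d}).
\]
The signed measure $(\mathrm D_0-\mathrm D_{r\mathbf e_j})*U_{j,h}$ has total variation at most $2r/h$, and each of the other $d-1$ factors has total variation $2$. So $P_+*\mu$ and $P_-*\mu$ are at total variation distance at most $r/h$.

The sample from $G$ has the same law under both hypotheses. Thus \eqref{two} applies with $\Delta=2^{1-d}$ and $\alpha=nr/h$. Letting $r\to0$ gives $r_{n,m}(\eps)\ge2^{-2d-1}$. \qed

\end{document}
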